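# The critical tolerance for Hölder stability of systems of vector variational inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate solution sets of equilibrium problems are known to be Hölder continuous when the objective map has some concavity in the decision variable. Nonlinear variational inequalities and Nash games rarely have this property, and we determine what replaces it. We first study systems of $N$ weak vector equilibrium problems on compact convex sets, with $\gamma$-Hölder objective maps that vanish on the diagonal and are cone-convex in the test variable. Under a star-shapedness condition at a level $\kappa$, required of only one player in each simultaneous move, the solution map is Hölder continuous at all tolerances above $\kappa$. The exponent in the tolerance is $\gamma^{N-1}$, and it is optimal. For systems of vector variational inequalities with a Hölder operator $T$ on a bounded domain, we find an exact threshold $\kappa(T)$. Above it, Hölder stability holds for all constant shifts of $T$ and all compact convex product constraints. At every positive tolerance below it, lower semicontinuity fails for some shift and some constraint. The threshold vanishes exactly when $T$ is a Cartesian $P_0$ operator, and in this case closed convex constraints in reflexive spaces are also allowed. For finite $N$-player games with payoffs in $[0,1]$, the threshold for the whole class is $1-1/N$.

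**Key words:** Vector equilibrium problem, Hölder continuity, approximate solution, $P_0$ operator, Nash equilibrium

## 1. INTRODUCTION

Hölder estimates for exact solutions of equilibrium problems usually rest on strong monotonicity or a similar assumption, which forces uniqueness. Approximate solutions avoid this restriction. Their Lipschitz stability in convex minimization goes back to Attouch and Wets [5]. For equilibrium problems, estimates were obtained in [1, 2, 18] by assuming concavity of the objective map in the decision variable. Dai, Duy and Tam [7] proposed cone-lower level quasiconcavity as a substitute. In the scalar case, their hypothesis still says that $\min\{f(\cdot,y),0\}$ is concave. It therefore excludes simple monotone variational inequalities and most games.

This leaves the question of which hypothesis is actually needed. We answer it for systems of vector variational inequalities, and we obtain the positive part for general systems of vector equilibrium problems in the sense of [3]. Our starting point is the idea in [7] of imposing a level set condition jointly on the decision variable and the tolerance. The results are as follows.

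- For $\gamma$-Hölder systems on compact convex sets, with zero diagonal and cone-convexity in the test variable, a star-shapedness condition at level $\kappa$ gives Hölder stability above $\kappa$. The constants do not depend on the dimension, and all exponents are optimal (Theorem 3.1, Example 3.3).
- Every Hölder operator $T$ on a bounded product domain has an explicit critical tolerance $\kappa(T)\in[0,\infty]$. Over all constant shifts and compact convex product constraints, Hölder stability holds above $\kappa(T)$, and lower semicontinuity fails at each positive tolerance below it (Theorem 3.4).
- Consequently, lower semicontinuity for all these data and all positive tolerances already implies Hölder continuity. Both are equivalent to the Cartesian $P_0$ property (Corollary 3.5). In reflexive spaces, this property also makes compactness unnecessary (Theorem 3.7).
- The $\varepsilon$-Nash equilibria of finite $N$-player games with payoffs in $[0,1]$ are Lipschitz stable for $\varepsilon>1-1/N$, are $1/2$-Hölder stable at $\varepsilon=1-1/N$, and can jump at every smaller positive $\varepsilon$ (Theorem 3.8).

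Several earlier ideas are close to ours. Moving towards a best response decreases the gap function of a monotone variational inequality [19]. For one scalar problem at level zero, our condition is a finite-step relative of the descent condition of Bigi, Castellani and Pappalardo [6]. The $P_0$ property comes from Moré and Rheinboldt [20]. Its Cartesian form and its qualitative consequences for exact solutions are treated in [9, 10]. Lipschitz estimates for unique equilibria under a uniform block $P$ property appear in [21], and limits of approximate Nash equilibria are studied in [11]. For two players, the value $1/2$ occurs in the analysis of stationary points of the maximal regret [8, 23]. The value $1-1/N$ occurs for equilibria with small supports [15]. To our knowledge, the exact threshold, the characterization by the $P_0$ property and the exponent $\gamma^{N-1}$ are new.

Section 2 contains the definitions and auxiliary lemmas. The stability results and their converses are proved in Section 3.

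## 2. PRELIMINARIES

We write $d(x,B)$ for the distance from a point to a set and $\mathcal H$ for the Hausdorff distance. Finite products of normed spaces carry the maximum norm. The parameter sets $\Lambda$ and $M$ are metric spaces, and $\alpha,\beta,\gamma\in(0,1]$.

For each player $i\in\{1,\dots,N\}$, let $X_i$ and $Y_i\neq\{0\}$ be real normed spaces. Let $A_i\subset X_i$ be nonempty and convex, let $C_i\subset Y_i$ be a pointed closed convex cone, and fix $e_i\in\operatorname{int}C_i$. Put $A=\prod_iA_i$. Given $K_i:\Lambda\rightrightarrows A_i$ and $f_i:A\times A_i\times M\to Y_i$, put $K(\lambda)=\prod_iK_i(\lambda)$ and consider the following system.

**(SEP)** Find $x\in K(\lambda)$ such that $f_i(x,w,\mu)\notin-\operatorname{int}C_i$ for all $i$ and all $w\in K_i(\lambda)$.

Its $\varepsilon$-approximate solution set is
$$S(\varepsilon,\lambda,\mu)=\{x\in K(\lambda): f_i(x,w,\mu)+\varepsilon e_i\notin-\operatorname{int}C_i\ \ \forall i,\ \forall w\in K_i(\lambda)\}.$$
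The case $N=1$ is the problem studied in [7]. Parameters that are held fixed are omitted from the notation.

The set $B_i=\{\xi\in C_i^*:\langle\xi,e_i\rangle=1\}$ is a weak* compact convex base of the dual cone. We use the standard scalarization (see [12])
$$p_i(v)=\min_{\xi\in B_i}\langle\xi,-v\rangle .$$
It is continuous, concave and positively homogeneous. For $r\in\mathbb R$ and $c\in C_i$, it satisfies
$$p_i(v+re_i)=p_i(v)-r,\qquad p_i(v+c)\le p_i(v),\qquad v+re_i\notin-\operatorname{int}C_i\iff p_i(v)\le r. \tag{1}$$
We call $g_i=p_i\circ f_i$ the *gain* of player $i$. Thus $x\in K(\lambda)$ is an $\varepsilon$-solution exactly when all gains at $x$ are at most $\varepsilon$.

**Definition 2.1.**

(a) $K_i$ is $(m,\alpha)$-Hölder continuous if $\mathcal H(K_i(\lambda),K_i(\lambda'))\le m\,d(\lambda,\lambda')^\alpha$ for all $\lambda,\lambda'$.

(b) $f_i$ is $(l,\gamma,h,\beta)$-Hölder continuous if, for all arguments,
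$$f_i(x,w,\mu)-f_i(x',w',\mu')+\big(l\|x-x'\|^\gamma+l\|w-w'\|^\gamma+h\,d(\mu,\mu')^\beta\big)e_i\in C_i .$$

(c) A map $\varphi:A_i\to Y_i$ is $C_i$-convex if $(1-s)\varphi(w)+s\varphi(w')-\varphi((1-s)w+sw')\in C_i$ for all $w,w'\in A_i$ and $s\in[0,1]$.

By (1), property (b) makes $g_i$ Hölder continuous with the same constants. If $f_i$ is $C_i$-convex in $w$, then $g_i$ is concave in $w$.

For $x,y\in A$ and $t\in[0,1]^N$, write
$$[x,y]_t=\big((1-t_i)x_i+t_iy_i\big)_{i=1}^N .$$
Each player has a separate step length. We say that player $i$ *moves* if $t_i>0$, and we put $\mathcal T=[0,1)^N\setminus\{0\}$.

**Definition 2.2.** Let $\kappa\ge0$. The family $(f_i)$ satisfies condition $(L_\kappa)$ if, for all $x,y\in A$ and $t\in\mathcal T$, some moving player $i$ has the following property for every $r\ge\kappa$:
$$f_i(x,y_i)+re_i\notin-\operatorname{int}C_i\ \Longrightarrow\ f_i([x,y]_t,y_i)+\big((1-t_i)r+t_i\kappa\big)e_i\notin-\operatorname{int}C_i .$$
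By (1), this property is equivalent to
$$g_i([x,y]_t,y_i)\le(1-t_i)\max\{g_i(x,y_i),\kappa\}+t_i\kappa. \tag{2}$$

For $N=1$, the lower level hypothesis of [7] says that $\{(x,r):r>0,\ g_1(x,y)\le r\}$ is convex for every $y$. If $f_1(y,y)=0$, this implies $(L_0)$, which concerns only segments ending at $(y,0)$. The converse is false.

**Example 2.3.** Let $N=1$, $A=[0,1]$, $C_1=\mathbb R_+$, $e_1=1$ and $f_1(x,y)=\min\{x,1/2\}(y-x)$. The nonnegative function $g_1(x,0)=x\min\{x,1/2\}$ is not convex, so the hypothesis of [7] fails. Condition $(L_0)$ holds by Lemma 2.5 below.

We now turn to variational inequalities. Let $T=(T_i)$, where $T_i:A\to\mathcal L(X_i,Y_i)$. A *shift* is a family $Q=(Q_i)$ with $Q_i\in\mathcal L(X_i,Y_i)$. For $K=\prod_iK_i\subset A$, we denote by $S_T(\varepsilon,K,Q)$ the $\varepsilon$-solution set on $K$ for
$$f_i(x,w)=(T_i(x)+Q_i)(w-x_i). \tag{3}$$

**Definition 2.4.**

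(a) $T$ is a *Cartesian $P_0$ operator* if, whenever $x\ne z$ in $A$, there is $i$ with $x_i\ne z_i$ and $(T_i(z)-T_i(x))(z_i-x_i)\in C_i$.

(b) The *critical tolerance* $\kappa(T)$ is the infimum of the numbers $\kappa\ge0$ such that, for all $x,y\in A$ and $t\in\mathcal T$, some moving player $i$ satisfies
$$\big(T_i([x,y]_t)-T_i(x)\big)(y_i-x_i)+\frac{\kappa t_i}{1-t_i}\,e_i\in C_i. \tag{4}$$
If there is no such number, $\kappa(T)=\infty$.

A finite infimum is attained, since the cones are closed and there are finitely many players. If $T$ is Lipschitz and $A$ is bounded, choosing a player with the largest $t_i$ shows that $\kappa(T)<\infty$. For $N=1$, the $P_0$ property is monotonicity with respect to the cone.

**Lemma 2.5.** *Let $T$ be continuous.*

*(a) If $\kappa=\kappa(T)<\infty$, then the maps (3) satisfy $(L_\kappa)$ for every shift $Q$.*

*(b) $\kappa(T)=0$ if and only if $T$ is a Cartesian $P_0$ operator.*

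*Proof.* (a) Multiplying (4) by $1-t_i$ gives
$$f_i([x,y]_t,y_i)\in(1-t_i)f_i(x,y_i)-\kappa t_ie_i+C_i .$$
Now (2) follows from (1).

(b) Suppose that $T$ is $P_0$, and put $z=[x,y]_t$. A moving player with $y_i=x_i$ satisfies (4) trivially. If there is no such player, the moving players are exactly those with $z_i\ne x_i$. Since $z_i-x_i=t_i(y_i-x_i)$, one of them satisfies (4) with $\kappa=0$.

Conversely, let $\kappa(T)=0$ and $x\ne y$. Apply (4) with $t_i=s$ when $x_i\ne y_i$, and $t_i=0$ otherwise. Let $s\uparrow1$ along a sequence on which the selected player is constant. This gives the $P_0$ property for the pair $x,y$. $\square$

The next two lemmas drive the stability estimates. The first produces an approximate solution that each player reaches along a segment. The second bounds the lengths of these segments.

**Lemma 2.6.** *Let the sets $K_i$ be nonempty, compact and convex, and put $K=\prod_iK_i$. Let $g_i:K\times K_i\to\mathbb R$ be continuous and concave in the second variable, with $g_i(z,z_i)=0$. For all $x\in K$ and $\varepsilon>0$, there are $y\in K$ and $t\in[0,1)^N$ such that $z=[x,y]_t$ is an $\varepsilon$-solution and $g_i(z,y_i)=\varepsilon$ for every moving player.*

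*Proof.* Put $r_i(z)=\max_{w\in K_i}g_i(z,w)$. To $(y,t)\in K\times[0,1]^N$, with $z=[x,y]_t$, assign all pairs $(y',t')$ such that
$$y_i'\in\operatorname*{argmax}_{w\in K_i}g_i(z,w),\qquad t_i'=\min\{1,\max\{0,\,t_i+r_i(z)-\varepsilon\}\}.$$
This map has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [13], it has a fixed point $(y,t)$.

If $t_i=1$, then $r_i(z)\ge\varepsilon$. But in that case $z_i=y_i$, so $r_i(z)=g_i(z,y_i)=0$, which is impossible. Hence $t_i<1$. The fixed point equation now gives $r_i(z)\le\varepsilon$, with equality if $t_i>0$. $\square$

For given $D,l>0$, we put
$$\theta=\gamma^{N-1},\qquad \nu=\sum_{j=0}^{N-2}\gamma^j,\qquad \Phi_\sigma(\delta)=D\Big(1+\frac{lD^\gamma}{\sigma}\Big)^{\nu}\Big(\frac\delta\sigma\Big)^{\theta},$$
where $\nu=0$ if $N=1$. The function $\Phi_\sigma(\delta)$ is nonincreasing in $\sigma>0$.

**Lemma 2.7.** *Let $K=\prod_iK_i\subset A$ be convex, with diameter at most $D$. Assume $(L_\kappa)$ and*
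$$|g_i(x,w)-g_i(x',w)|\le l\|x-x'\|^\gamma\qquad(x,x'\in K,\ w\in K_i).$$
*Let $\varepsilon>\kappa$ and $\delta\ge0$, and let $x$ be an $(\varepsilon+\delta)$-solution on $K$. Suppose that $y\in K$, $t\in[0,1)^N$ and $z=[x,y]_t$ satisfy $g_i(z,y_i)\ge\varepsilon$ for every moving player. Then*
$$\|z-x\|\le\Phi_{\varepsilon-\kappa}(\delta).$$

*Proof.* Put $\sigma=\varepsilon-\kappa$, $u=\delta/\sigma$ and $b=lD^\gamma/\sigma$. The assertion is trivial if $u\ge1$, so assume $u<1$. Define a nondecreasing sequence by $s_0=0$ and $s_{k+1}=u+bs_k^\gamma$. We show that the moving players can be listed as $i_1,i_2,\dots$ so that $t_{i_k}\le s_k$.

Suppose that $i_1,\dots,i_k$ have been chosen, where $k\ge0$, and that some moving player remains. Obtain $x'$ from $x$ by replacing the coordinates $i_1,\dots,i_k$ by those of $z$. Obtain $t'$ from $t$ by setting these coordinates to zero. Then
$$t'\in\mathcal T,\qquad z=[x',y]_{t'},\qquad \|x'-x\|\le Ds_k .$$
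For every $i$, it follows that
$$g_i(x',y_i)\le\varepsilon+\delta+lD^\gamma s_k^\gamma=\kappa+\sigma(1+s_{k+1}).$$
Condition $(L_\kappa)$, applied to $x',y,t'$, gives a remaining moving player $i$ with
$$\kappa+\sigma\le g_i(z,y_i)\le\kappa+(1-t_i)\,\sigma(1+s_{k+1}).$$
Hence $t_i\le s_{k+1}$, and we take $i_{k+1}=i$.

Thus $\|z-x\|\le Ds_N$. Since $u<1$, induction gives $s_k\le(1+b)^{\nu_k}u^{\gamma^{k-1}}$, where $\nu_1=0$ and $\nu_{k+1}=1+\gamma\nu_k$. As $\nu_N=\nu$, the proof is complete. $\square$

The last lemma is needed only to remove compactness in Theorem 3.7. It is classical in finite dimensions [10] and for $N=1$ [14]. We include a proof of the form we use.

**Lemma 2.8.** *Let the sets $K_i\subset X_i$ be nonempty, weakly compact and convex, and put $K=\prod_iK_i$. Let $F_i:K\to X_i^*$ be norm-to-weak\* continuous, with*
$$\max_i\langle F_i(z)-F_i(x),z_i-x_i\rangle>0\qquad(x\ne z). \tag{5}$$
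*Then exactly one $x\in K$ satisfies $\langle F_i(x),w-x_i\rangle\ge0$ for all $i$ and all $w\in K_i$.*

*Proof.* Two distinct solutions would make every term in (5) nonpositive. This proves uniqueness, on $K$ and on every product of subsets. We prove existence by induction on $N$, the case $N=0$ being trivial. We use the fact that continuous variational inequalities on polytopes are solvable [14].

The sets
$$W(z)=\{x\in K:\max_i\langle F_i(z),z_i-x_i\rangle\ge0\},\qquad z\in K,$$
are weakly closed. Given finitely many points $z$, solve the inequality on a product of polytopes in $K$ containing them. By (5), the solution lies in each corresponding $W(z)$. Weak compactness therefore gives a point $\bar x\in\bigcap_{z\in K}W(z)$.

By induction, the problem with $K_i$ replaced by $\{\bar x_i\}$ has a solution $z^{(i)}$. Put
$$P_j=\operatorname{conv}\{\bar x_j,z_j^{(1)},\dots,z_j^{(N)}\},\qquad P=\prod_jP_j,$$
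and choose an inner product on the span of each $P_j$. Let $v^n$ solve the inequality on $P$ for the operator with components $F_j(v)+n^{-1}(v_j-\bar x_j)$, where the second term acts through that inner product. Testing with $\bar x_j$ shows that
$$\langle F_j(v^n),v^n_j-\bar x_j\rangle<0\quad\text{whenever }v_j^n\ne\bar x_j .$$

We claim that some $i$ satisfies
$$v_i^n=\bar x_i,\qquad \langle F_i(v^n),w-\bar x_i\rangle\ge0\quad\forall w\in K_i. \tag{6}$$
Otherwise, for each $j$ with $v_j^n=\bar x_j$, move this coordinate slightly towards a point violating the inequality in (6). By continuity, the resulting point $z$ satisfies $\langle F_j(z),z_j-\bar x_j\rangle<0$ for all $j$. This contradicts $\bar x\in W(z)$.

Pass to a subsequence on which $i$ is constant and $v^n\to v\in P$. Both $v$ and $z^{(i)}$ solve the inequality on $P$ with $P_i$ replaced by $\{\bar x_i\}$, so they coincide. The limit of (6) supplies the $i$th inequality on all of $K_i$. Hence $z^{(i)}$ solves the full problem. $\square$

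## 3. HÖLDER CONTINUITY OF APPROXIMATE SOLUTION MAPS

We first prove the estimate for general systems and show that it is optimal. We then establish its converse for variational inequalities.

**Theorem 3.1.** *For (SEP), assume that*

*(i) each $K_i$ is $(m,\alpha)$-Hölder continuous, with nonempty compact convex values of diameter at most $D$;*

*(ii) $f_i(x,x_i,\mu)=0$, and $f_i(x,\cdot,\mu)$ is $C_i$-convex, for all $i,x,\mu$;*

*(iii) each $f_i$ is $(l,\gamma,h,\beta)$-Hölder continuous;*

*(iv) there is $\kappa\ge0$ such that $(L_\kappa)$ holds for every $\mu\in M$.*

*Then $S(\varepsilon,\lambda,\mu)\neq\emptyset$ for all $\varepsilon>0$. For $\varepsilon_1,\varepsilon_2\ge\bar\varepsilon>\kappa$ and $\rho=m\,d(\lambda_1,\lambda_2)^\alpha$, one has*
$$\mathcal H\big(S(\varepsilon_1,\lambda_1,\mu_1),S(\varepsilon_2,\lambda_2,\mu_2)\big)\le\rho+\Phi_{\bar\varepsilon-\kappa}\big(|\varepsilon_1-\varepsilon_2|+h\,d(\mu_1,\mu_2)^\beta+2l\rho^\gamma\big). \tag{7}$$
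*In particular, if $d(\lambda_1,\lambda_2)\le1$, this distance is at most*
$$k_1|\varepsilon_1-\varepsilon_2|^{\theta}+k_2\,d(\mu_1,\mu_2)^{\beta\theta}+k_3\,d(\lambda_1,\lambda_2)^{\alpha\gamma\theta},$$
*where $k_1,k_2,k_3$ depend only on $\bar\varepsilon-\kappa,N,D,l,\gamma,h,m$.*

*Proof.* **Step 1.** Fix $\lambda$ and $\mu$. Lemma 2.6 shows that $S(\varepsilon,\lambda,\mu)$ is nonempty for $\varepsilon>0$. Applying Lemma 2.7 to the point that it produces, we obtain
$$d\big(x,S(\varepsilon,\lambda,\mu)\big)\le\Phi_{\varepsilon-\kappa}(\delta)\qquad\big(\varepsilon>\kappa,\ \delta\ge0,\ x\in S(\varepsilon+\delta,\lambda,\mu)\big). \tag{8}$$

**Step 2.** Let $x\in S(\varepsilon_1,\lambda_1,\mu_1)$, and choose $x'\in K(\lambda_2)$ with $\|x-x'\|\le\rho$. For each $w'\in K_i(\lambda_2)$, choose $w\in K_i(\lambda_1)$ with $\|w-w'\|\le\rho$. By (iii),
$$g_i(x',w',\mu_2)\le\varepsilon_1+h\,d(\mu_1,\mu_2)^\beta+2l\rho^\gamma .$$
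Hence $x'\in S(\varepsilon_2+\delta,\lambda_2,\mu_2)$, where $\delta$ is the argument of $\Phi$ in (7).

**Step 3.** By (8), the distance from $x$ to $S(\varepsilon_2,\lambda_2,\mu_2)$ is at most $\rho+\Phi_{\bar\varepsilon-\kappa}(\delta)$. Interchanging the two problems gives (7). The last assertion follows from the subadditivity of $s\mapsto s^\theta$. $\square$

**Remark 3.2.** For $N=1$, the exponents are $1$, $\beta$ and $\alpha\gamma$, as in [7]. The standing assumptions differ. We use compactness and (ii), whereas [7] assumes convexlikeness and solvability of the scalarized problems.

The following example shows that the loss of a factor $\gamma$ for each additional player cannot be avoided.

**Example 3.3.** Fix $\varepsilon\in(0,1]$. Let $Y_i=\mathbb R$, $C_i=\mathbb R_+$, $e_i=1$ and $\Lambda=M=[0,1]$. Take
$$A_1=[0,1]^2,\qquad K_1(\lambda)=\{(s,\lambda^\alpha s):0\le s\le1\},\qquad A_i=K_i(\lambda)=[0,1]\quad(i\ge2).$$
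Write $a_i$ for the first real coordinate of $x_i$. With $\psi_\mu(a,b)=(\varepsilon+\mu^\beta)a+b^\gamma$, put
$$f_1(x,w,\mu)=\psi_\mu(x_1)-\psi_\mu(w),\qquad f_i(x,w,\mu)=(\varepsilon+a_{i-1}^\gamma)(a_i-w)\quad(i\ge2).$$
Assumptions (i)–(iii) hold with $D=m=h=1$ and $l=3$. The moving player with the smallest index satisfies (2) with $\kappa=0$. For $i=1$ this follows from the concavity of $\psi_\mu$. For $i\ge2$ it holds because $a_{i-1}$ does not change.

We have $0\in S(\varepsilon,0,0)$. Let $x\in S(\varepsilon-\delta,\lambda,\mu)$ with $0\le\delta<\varepsilon$, and put $\omega=\delta+\mu^\beta+\lambda^{\alpha\gamma}$. Testing with $w=(1,\lambda^\alpha)$ for the first player and with $w=1$ for the others gives
$$\varepsilon a_1\ge\omega(1-a_1^\gamma),\qquad a_i\ge\frac{a_{i-1}^\gamma}{\varepsilon+a_{i-1}^\gamma}\quad(i\ge2).$$
Therefore, as $\omega\to0$,
$$d\big(0,S(\varepsilon-\delta,\lambda,\mu)\big)\ge(1-o(1))\,\varepsilon^{-\nu}(\omega/\varepsilon)^\theta .$$
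All three exponents in Theorem 3.1 are thus optimal. So is the order $\sigma^{-\nu-\theta}$ of the constant in $\Phi_\sigma$ as $\sigma\to0$. For $\lambda=0$, the example is a variational inequality on $[0,1]^N$ with a $P_0$ operator.

We now state the main result. Its second part turns a single violation of (4) into a discontinuity at the prescribed tolerance.

**Theorem 3.4.** *Let $A$ be bounded, and let $T$ be $\gamma$-Hölder continuous in the operator norm.*

*(a) Let $\bar\varepsilon>\kappa(T)$ and $R>0$. There is $k>0$ such that the sets below are nonempty and*
$$\mathcal H\big(S_T(\varepsilon,K,Q),S_T(\varepsilon',K',Q')\big)\le k\big(|\varepsilon-\varepsilon'|^\theta+\|Q-Q'\|^\theta+\mathcal H(K,K')^{\gamma\theta}\big) \tag{9}$$
*whenever $\varepsilon,\varepsilon'\ge\bar\varepsilon$, $\|Q\|,\|Q'\|\le R$, and $K,K'$ are products of nonempty compact convex subsets of the sets $A_i$.*

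*(b) Let $0<\varepsilon<\kappa(T)$. There are a product $K\subset A$ of segments and singletons, a shift $Q$, shifts $Q^n\to Q$, and a point $\bar x\in S_T(\varepsilon,K,Q)$ with the following property. One neighborhood of $\bar x$ is disjoint from all the sets $S_T(\varepsilon',K,Q)$ with $\varepsilon'<\varepsilon$, and from all the sets $S_T(\varepsilon,K,Q^n)$.*

*Proof.* (a) Regard $K$ as the parameter $\lambda$, with the Hausdorff metric, and $Q$ as the parameter $\mu$. Since $A$, $T$ and the bases $B_i$ are bounded, the maps (3) satisfy (i)–(iii) of Theorem 3.1 with $\alpha=\beta=1$. Lemma 2.5 gives (iv) with $\kappa=\kappa(T)$. Inequality (9) follows from (7), because $\mathcal H(K,K')$ is bounded.

(b) The proof has three steps.

**Step 1.** Since $\varepsilon<\kappa(T)$, there are $x,y\in A$ and $t\in\mathcal T$ such that (4), with $\kappa=\varepsilon$, fails for every $i$ in $I_0=\{i:t_i>0\}$. In particular, $d_i:=y_i-x_i\ne0$ for $i\in I_0$.

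Write $x(s)=[x,y]_s$ and $z=x(t)$. On the box $[0,t]=\prod_i[0,t_i]$, define the continuous functions
$$G_i(s)=\big(T_i(x(s))-T_i(z)\big)d_i,\qquad h_i(s)=p_i(G_i(s))-\frac{\varepsilon}{1-s_i}\qquad(i\in I_0).$$
The failure of (4) means that $p_i(G_i(0))<-\varepsilon t_i/(1-t_i)$. Since $G_i(t)=0$, we get
$$h_i(0)<-\frac{\varepsilon}{1-t_i}=h_i(t)\qquad(i\in I_0). \tag{10}$$

**Step 2.** For nonempty $I\subset I_0$, consider the compact set
$$E_I=\{s\in[0,t]: s_j=t_j\text{ for }j\notin I,\ \ h_i(s)\le h_i(0)\text{ for }i\in I\}.$$
We have $0\in E_{I_0}$. Choose a nonempty $I$ that is minimal under inclusion subject to $E_I\ne\emptyset$. Let $a$ maximize $\sum_is_i$ over $E_I$.

By (10), $a\ne t$. Hence $I'=\{i:a_i<t_i\}$ is a nonempty subset of $I$, and $a\in E_{I'}$. Minimality gives $I'=I$. Thus $a_i<t_i$ for $i\in I$, and $a_j=t_j$ for $j\notin I$.

By the choice of $a$, no point of $[a,t]\setminus\{a\}$ belongs to $E_I$. Since $h_i(a)\le h_i(0)$ for $i\in I$, it follows that
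$$\text{for each }s\in[a,t]\setminus\{a\}\text{ there is }i\in I\text{ with }h_i(s)>h_i(a). \tag{11}$$

**Step 3.** Put $\bar x=x(a)$. For $j\notin I$, let $K_j=\{\bar x_j\}$ and $Q_j=0$. For $i\in I$, let $K_i$ be the segment from $\bar x_i$ to $y_i$. Choose $\ell_i\in X_i^*$ with $\ell_i(d_i)=1$, and put
$$Q_iv=\ell_i(v)\big(h_i(a)e_i-T_i(z)d_i\big).$$
The set $U=\{x(s):s\in[a,t]\}$ is a neighborhood of $\bar x$ in $K$. For $s\in[a,t]$ and $i\in I$, the maps (3) satisfy
$$f_i(x(s),y_i)=(1-s_i)\big(G_i(s)+h_i(a)e_i\big).$$
By (1), the corresponding gain is
$$g_i(x(s),y_i)=\varepsilon+(1-s_i)\big(h_i(s)-h_i(a)\big). \tag{12}$$

At $\bar x$, this gain equals $\varepsilon$. By positive homogeneity, the gains at $\bar x$ against the other points of $K_i$ lie in $[0,\varepsilon]$. Players outside $I$ have gain zero. Thus $\bar x$ is an $\varepsilon$-solution, but it is not an $\varepsilon'$-solution for any $\varepsilon'<\varepsilon$. By (11) and (12), no other point of $U$ is an $\varepsilon$-solution.

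Finally, put $Q_i^nv=Q_iv-n^{-1}\ell_i(v)e_i$ for $i\in I$, and $Q_j^n=0$ otherwise. This increases (12) by $(1-s_i)/n>0$. Hence $U$ is also disjoint from $S_T(\varepsilon,K,Q^n)$. $\square$

Combining Theorem 3.4 with Lemma 2.5(b), we see that qualitative and quantitative stability coincide when they are required for all data.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, the following are equivalent.*

*(a) The map $\varepsilon\mapsto S_T(\varepsilon,K,Q)$ is lower semicontinuous on $(0,\infty)$ for every shift $Q$ and every product $K\subset A$ of segments and singletons.*

*(b) $T$ is a Cartesian $P_0$ operator.*

*(c) The conclusion of Theorem 3.4(a) holds for every $\bar\varepsilon>0$.*

*For $N=1$, these conditions are equivalent to the cone-monotonicity of $T$.*

The critical tolerance can be computed in standard cases.

**Example 3.6.** Let $Y_i=\mathbb R$, $C_i=\mathbb R_+$ and $e_i=1$.

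(a) Let $A=[0,1]^N$ and $T(x)=Gx$ for a matrix $G$. Then
$$\kappa(T)=\min\{\kappa\ge0: G+\kappa I\text{ is a }P_0\text{ matrix}\}.$$
Indeed, with $v_i=t_i(y_i-x_i)$, condition (4) reads $(Gv)_i(y_i-x_i)+\kappa t_i/(1-t_i)\ge0$. It holds trivially if $v=0$. Otherwise it follows from $v_i\ne0$ and $v_i(Gv+\kappa v)_i\ge0$, since $|y_i-x_i|\le1$.

Conversely, suppose that $v\ne0$ satisfies $v_i(Gv+\kappa v)_i<0$ whenever $v_i\ne0$. Take vertices $x,y$ with $y_i-x_i=\operatorname{sign}v_i$, and put $t_i=s|v_i|$. For small $s>0$, every moving player violates (4).

(b) For a bimatrix game with payoff matrices $U,V$, take $T(x)=(-Ux_2,-V^{\top}x_1)$ on the product of the two simplices. Put $u=y_1-x_1$, $v=y_2-x_2$, $a=u^\top Uv$ and $b=u^\top Vv$. Condition (4) fails exactly when both players move and
$$t_2a>\frac{\kappa t_1}{1-t_1},\qquad t_1b>\frac{\kappa t_2}{1-t_2}.$$
Such $t$ exists exactly when $a,b>0$ and $ab>\kappa^2$. Since $u$ may be replaced by $-u$,
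$$\kappa(T)^2=\max_{u,v}\,(u^\top Uv)(u^\top Vv),$$
where $u$ and $v$ range over differences of mixed strategies.

For $P_0$ operators, the Hölder estimate does not require compact constraints.

**Theorem 3.7.** *Under the assumptions of Theorem 3.4, suppose that the $X_i$ are reflexive Banach spaces and that $T$ is a Cartesian $P_0$ operator. Then the conclusion of Theorem 3.4(a) holds for every $\bar\varepsilon>0$ and all products $K,K'\subset A$ of nonempty closed convex sets.*

*Proof.* Nearest points to closed convex sets exist in reflexive spaces, so Steps 2 and 3 of Theorem 3.1 remain valid. It suffices to prove (8) with $\kappa=0$. Nonemptiness then follows as well, because the gains are bounded and every $x\in K$ is an $(\varepsilon+\delta)$-solution for large $\delta$. We absorb $Q$ into $T$ and fix an $(\varepsilon+\delta)$-solution $x$.

**Step 1.** By the minimax theorem [22], there are $\xi_i\in B_i$ such that $F_i=\xi_i\circ T_i$ satisfies
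$$\langle F_i(x),x_i-w\rangle\le\varepsilon+\delta\qquad(w\in K_i).$$
The scalar operator $F$ is Cartesian $P_0$. Its gains $\hat g_i(z,w)=\langle F_i(z),z_i-w\rangle$ dominate $g_i(z,w)$ and have the same Hölder constant $l$. It is therefore enough to find $\varepsilon$-solutions of the scalar problem near $x$.

**Step 2.** Fix $\eta\in(0,\varepsilon/2)$ and put $\varepsilon'=\varepsilon-\eta$. Each $X_i$ has an equivalent strictly convex norm with strictly convex dual [4]. Its duality map is single-valued, strictly monotone, bounded on bounded sets and norm-to-weak continuous. Let $J_i$ be a positive multiple of this map such that
$$|\langle J_i(v),v-w\rangle|\le\eta\qquad(v,w\in K_i).$$
Put $u_i(z)=F_i(z)+J_i(z_i)$. Choose $\bar t\in(0,1)$ so that
$$\frac{\varepsilon'}{1-\bar t}>\sup\{\langle u_i(z),x_i-w\rangle: 1\le i\le N,\ z\in K,\ w\in K_i\}.$$
The sets
$$\hat K_i=\{(x_i+s(w-x_i),s):w\in K_i,\ 0\le s\le\bar t\}\subset K_i\times[0,\bar t\,]$$
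are convex and weakly compact. On their product, consider the operator with components
$$\hat F_i(z,t)=\Big(u_i(z),\frac{\varepsilon'}{1-t_i}\Big).$$
It satisfies (5). If the $z$-components of two points differ, this follows from the $P_0$ property and the strict monotonicity of $J_i$. Otherwise it follows because $s\mapsto\varepsilon'/(1-s)$ is strictly increasing. Lemma 2.8 gives a solution $(z,t)$, where $z=[x,y]_t$ for some $y\in K$.

**Step 3.** The variational inequality says that $(y_i,t_i)$ minimizes
$$(w,s)\mapsto s\Big(\frac{\varepsilon'}{1-t_i}-\langle u_i(z),x_i-w\rangle\Big)\quad\text{on }K_i\times[0,\bar t\,].$$
The choice of $\bar t$ excludes $t_i=\bar t$. If $t_i=0$, then $z_i=x_i$ and $\langle u_i(z),z_i-w\rangle\le\varepsilon'$ for all $w\in K_i$. If $0<t_i<\bar t$, then $y_i$ minimizes $\langle u_i(z),\cdot\rangle$ on $K_i$, and the bracket vanishes at $w=y_i$. In that case,
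$$\max_{w\in K_i}\langle u_i(z),z_i-w\rangle=\langle u_i(z),z_i-y_i\rangle=\varepsilon'.$$

Consequently, $z$ is an $\varepsilon$-solution for $F$, and $\hat g_i(z,y_i)\ge\varepsilon-2\eta$ for every moving player. Lemmas 2.5 and 2.7 give
$$\|z-x\|\le\Phi_{\varepsilon-2\eta}(\delta+2\eta).$$
Letting $\eta\to0$ proves (8). $\square$

We finish with the special case of finite games. Here the constraints are the full simplices of mixed strategies, and all payoffs lie in $[0,1]$. For a game $u=(u_i)$, the gains are $g_i(x,w)=u_i(w,x_{-i})-u_i(x)$, and $E(\varepsilon,u)$ denotes the set of $\varepsilon$-Nash equilibria. The distance between profiles is the largest total variation distance between their components.

**Theorem 3.8.** *Let $N\ge2$. For two games $u,u'$ with the same finite action sets, and for $\varepsilon,\varepsilon'\in[\bar\varepsilon,1]$, put $\delta=|\varepsilon-\varepsilon'|+2\|u-u'\|_\infty$.*

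*(a) If $\bar\varepsilon>1-1/N$, then*
$$\mathcal H\big(E(\varepsilon,u),E(\varepsilon',u')\big)\le\frac{\delta}{1-N(1-\bar\varepsilon)}.$$

*(b) If $\bar\varepsilon=1-1/N$, then this distance is at most $\sqrt{\delta/\bar\varepsilon}$. The exponent $1/2$ cannot be increased.*

*(c) For each $\varepsilon\in(0,1-1/N)$, the map $E(\varepsilon,\cdot)$ fails to be lower semicontinuous at some game with two actions per player.*

*Proof.* Put $c=1-\varepsilon$ and
$$\phi(\tau)=\tau-c\big(1-(1-\tau)^N\big).$$

**Step 1.** Every $x\in E(\varepsilon',u')$ belongs to $E(\varepsilon+\delta,u)$. Apply Lemma 2.6 in the game $u$ to obtain $z=[x,y]_t\in E(\varepsilon,u)$. The distance from $x$ to $z$ is at most $\tau=\max_jt_j$, and we may assume $\tau>0$.

Choose $i$ with $t_i=\tau$. The product distribution $z_{-i}$ is a mixture that gives $x_{-i}$ the weight
$$\pi=\prod_{j\ne i}(1-t_j)\ge(1-\tau)^{N-1}.$$
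Payoff differences are at most one, so
$$\begin{aligned}\varepsilon=g_i(z,y_i)&=(1-\tau)\big(u_i(y_i,z_{-i})-u_i(x_i,z_{-i})\big)\\&\le(1-\tau)\big(\pi(\varepsilon+\delta)+1-\pi\big)\\&\le1-\tau-c(1-\tau)^N+\delta .\end{aligned}$$
This says that $\phi(\tau)\le\delta$. Moreover,
$$1-(1-\tau)^N=\tau\sum_{k=0}^{N-1}(1-\tau)^k\le N\tau-(N-1)\tau^2 .$$
Hence
$$(1-Nc)\tau+c(N-1)\tau^2\le\delta .$$
When $Nc\le1$, the left side is at least $(1-Nc)\tau$, and also at least $\varepsilon\tau^2$. Interchanging the two games proves the estimates in (a) and (b).

**Step 2.** Let $0<\varepsilon<1$ and $0\le\mu\le c$. Define a game $u^\mu$ with actions $0$ and $1$ as follows. Action $0$ always pays zero. Action $1$ pays $\varepsilon+\mu$ if all other players choose $0$, and pays $1$ otherwise. If $s_j$ is the probability that player $j$ chooses $1$, the largest gain of player $i$ is
$$1-s_i-(c-\mu)\prod_{j=1}^N(1-s_j).$$
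Thus $0\in E(\varepsilon,u^0)$. For $s\in E(\varepsilon,u^\mu)$ and $\tau=\min_js_j$, we obtain
$$\mu(1-\tau)^N\le\phi(\tau). \tag{13}$$

If $Nc=1$, then $\phi(\tau)\le(N-1)\tau^2/2$. Inequality (13) then forces $\tau\ge(1-o(1))\sqrt{2\mu/(N-1)}$ as $\mu\to0$. This proves the optimality in (b).

If $Nc>1$, then $\phi(0)=0$ and $\phi'(0)<0$, so $\phi\le0$ on some interval $[0,\tau_0]$ with $0<\tau_0<1$. Inequality (13) forces $\tau>\tau_0$ for every $\mu>0$. Since $\|u^\mu-u^0\|_\infty=\mu$, this proves (c). $\square$

**Remark 3.9.** The converse in Theorem 3.4 is proved for variational inequalities, and it uses the freedom to choose the shift and the constraint. A particular problem may be stable below $\kappa(T)$. For general bifunctions, we claim only that $(L_\kappa)$ is sufficient. Theorem 3.4 makes no assertion at $\varepsilon=\kappa(T)$.

## LIST OF ABBREVIATIONS

SEP: System of Vector Equilibrium Problems.
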